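# Multivariate Hawkes population processes: A computational threshold for moments, and polynomial-time likelihoods for typical high-volume data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine conditions under which joint moments and likelihoods of stable Markovian Hawkes population processes can be evaluated efficiently when the dimension is part of the input. A joint moment of arbitrary order can be approximated in randomized polynomial time if the relative variances obey an explicit bound under an exponential tilt by $c>1$ times the ratios of orders to means. For every $c<1$ the corresponding problem is NP-hard. For periodically sampled populations or interval counts, we approximate the likelihood and sample the hidden event history in polynomial time, for all data outside a set of arbitrarily small probability. This requires uniform bounds on stability, mark tails and, for populations, mean lifetimes. It also requires the expected number of exogenous individuals per observation to be at least logarithmic in the number of observations. The excitation need not be weak or sparse. Under the same assumptions, worst-case population data are NP-hard. Running times count real operations and are polynomial in, among other things, the dimension and the expected number of events.

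**Keywords.** Hawkes processes ∘ moment computations ∘ likelihood evaluation ∘ birth-and-death dynamics ∘ computational complexity

## 1. Introduction

Contagion is often recorded at many locations at once, but only at a few moments in time. A health authority, for instance, knows the weekly number of active cases in each district without knowing when, or by whom, anyone was infected. Hawkes population processes are a natural model for such data: arrivals excite further arrivals, and each individual stays for a random time [5, 15]. Confronting the model with data requires its moments or its likelihood.

Moments have been obtained from sums over trees [11] and, in the Markovian case, from triangular systems of linear equations [6]. Karim, Laeven and Mandjes [12] derive such a system for populations with $d$ components. For moments up to order $n$ it has $\binom{2d+n}{n}-1$ unknowns. This is polynomial when $d$ or $n$ is fixed, and these are the two settings worked out in [12]. When both grow, it is exponential.

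The likelihood of discretely sampled data is an integral over all histories compatible with the observations, and is usually treated as intractable. It has been replaced by autoregressive and spectral criteria [4, 13], or estimated by sequential Monte Carlo [2, 16] and data augmentation [19]. To our knowledge, none of these methods approximates it with a guaranteed running time polynomial in $d$. For general hidden Markov models, local particle filters avoid exponential dependence on the dimension, but they are biased and their guarantees require weak local interactions [18].

*Contributions.* First, we give a randomized polynomial-time approximation scheme for joint moments in which both the dimension and the order are unrestricted (Theorem 1). Its hypothesis is a bound on the second derivatives of the log-transform at $c$ times the vector of orders divided by means, for some $c>1$.

Second, we show that the value $c=1$ is a computational threshold. For any $c<1$, approximation is NP-hard however small the bound (Theorem 2).

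Third, we approximate the exact likelihood of $J$ population snapshots or interval counts, and sample the history behind them, in polynomial time for typical data (Theorem 3). The network must satisfy a quantitative form of stability and have light-tailed marks, and lifetimes must be comparable to the sampling interval or shorter. Its structure is otherwise arbitrary, and it may be at any fixed distance from criticality. We need of order $\log J$ exogenous individuals per observation.

Fourth, we show that the restriction to typical data cannot be dropped (Theorem 4).

Both algorithms add and delete entire clusters. Their analysis uses the Bochner identity for birth-and-death dynamics, due to Boudou, Caputo, Dai Pra and Posta [1] and Kondratiev, Kuna and Ohlerich [14]. Its algorithmic consequences were developed by Göbel et al. [8]. A parallel discrete criterion was found by Chen et al. [3], who apply it to matchings through the least eigenvalue of a line graph. We claim no novelty for that criterion. What is new is that the interaction between Hawkes clusters, although not small, is positive semidefinite up to a small error. For likelihoods, a further new ingredient is a majorant that keeps this property in every configuration and has almost the same total mass as the likelihood.

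*Organization.* Section 2 sets up the model. Section 3 treats moments and Section 4 likelihoods. Section 5 describes the procedure common to both, and Section 6 concludes. The main proofs are in five appendices.

## 2. Hawkes Populations and Their Clusters

We use the model and notation of [12].

**Definition 1.** The point process $\boldsymbol N$ starts empty and has intensities
$$\lambda_i(s)=\bar\lambda_i+\sum_{j=1}^d\int_0^s B_{ij}(u)\,e^{-\alpha_i(s-u)}\,\mathrm dN_j(u),\qquad i\in[d],$$
with $\alpha_i>0$. Each arrival of type $j$ carries an independent copy of the nonnegative mark vector $(B_{ij})_{i\in[d]}$ and an independent exponential lifetime with rate $\mu_j\ge0$. The population $Q_j(s)$ is the number of type-$j$ individuals alive at time $s$.

**Assumption 1.** The matrix $H$ with entries $h_{ij}=\mathbb E[B_{ij}]/\alpha_i$ has spectral radius less than one.

This assumption is in force throughout. Fix a horizon $t$. In the cluster representation [9], immigrants of type $i$ arrive on $[0,t]$ at rate $\bar\lambda_i$. An individual of type $j$ and age $s$ has children of type $i$ at rate $B_{ij}e^{-\alpha_i s}$. A *cluster* $C$ is an immigrant with all its descendants, including their birth times, marks and lifetimes.

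The clusters form a Poisson process whose intensity measure $\nu$ has mass $|\nu|=t\sum_i\bar\lambda_i$. The expected number of individuals in all clusters together is
$$\mathfrak n=t\,\boldsymbol 1^\top(I-H)^{-1}\bar{\boldsymbol\lambda}.$$

An *observable* is an intensity $\lambda_i(s)$, a population $Q_i(s)$ or a count $N_i(s)-N_i(s')$, with $s'<s\le t$. A vector $\boldsymbol X=(X_1,\dots,X_J)$ of observables is a sum of nonnegative contributions $\boldsymbol x(C)$ of the clusters, plus the base rate in the intensity coordinates. Thus, wherever it is finite,
$$\Lambda(\boldsymbol s):=\log\mathbb E\,e^{\boldsymbol s\cdot\boldsymbol X}=\text{(a linear term)}+\int(e^{\boldsymbol s\cdot\boldsymbol x}-1)\,\mathrm d\nu.\tag{1}$$
We write $m_j=\mathbb E X_j$ and $|\boldsymbol x|=\sum_jx_j$.

**Definition 2.** To *approximate* a positive number means to return it with relative error at most $\varepsilon$, with probability at least $3/4$.

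Arithmetic, exponentials, logarithms and draws from the uniform and mark distributions cost one unit. We regard the means $m_j$, which solve a linear system of dimension $2d$ [12], and the Laplace transforms of the marks as available.

Hardness statements refer to Turing machines with rational input. For integer-valued observables and constant or exponential marks the difference is immaterial. Each random decision then compares a variable of bounded density with a computable threshold, so polynomially many bits reproduce a run with high probability.

## 3. Joint Moments of Arbitrary Order

### 3.1. The tractable regime

Let $k_1,\dots,k_J\ge1$ be integers with sum $n$, and assume all $m_j>0$. Put $W=\sum_jk_jx_j/m_j$ and
$$D(c):=\max_j\frac1{m_j^2}\int x_j^2\,e^{cW}\,\mathrm d\nu.\tag{2}$$
By (1), when finite this equals $\max_jm_j^{-2}\,\partial_j^2\Lambda(ck_1/m_1,\dots,ck_J/m_J)$. It compares the variances under an exponential tilt with the squares of the original means.

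**Theorem 1.** *Fix $c\in(1,2]$. On all instances with*
$$D(c)\le (c-1)^2/4,$$
*the moment $\mathbb E\prod_jX_j^{k_j}$ can be approximated in time polynomial in $d,J,n,\mathfrak n$ and $1/\varepsilon$. The degree of the polynomial depends only on $c$. The same holds if powers of integer-valued observables are replaced by falling factorials.*

The hypothesis bounds each coordinate separately, and contains no explicit dependence on $d$, $J$ or $n$.

**Remark 1.** The theorem extends to the stationary process, with $m_j$ and $D(c)$ computed in stationarity. Take the horizon so long that the means of the process started empty are within relative distance $(\varepsilon/4n^2)^{c/(c-1)}$ of the $m_j$. The running time is then polynomial in the corresponding $\mathfrak n$.

For constant marks the hypothesis follows from explicit conditions.

**Corollary 1.** *Fix $\rho\in(0,1)$ and $0<\kappa<\rho-1-\log\rho$. There is a constant $m_*=m_*(\rho,\kappa)$ with the following property. Suppose that the marks are constant, $\boldsymbol 1^\top H\le\rho\boldsymbol 1^\top$ and $H\bar{\boldsymbol\lambda}\le\rho\bar{\boldsymbol\lambda}$. Then $\mathbb E\prod_iQ_i(t)^{k_i}$ can be approximated in polynomial time whenever*
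$$\mathbb EQ_i(t)\ge\max\{m_*,\,k_i/\kappa\}\quad\text{for all }i\text{ with }k_i>0.$$

The total order may therefore be proportional to the total population of the network.

### 3.2. Sharpness

**Theorem 2.** *Fix $c\in(0,1)$ and $\delta>0$. It is NP-hard to approximate $\mathbb E\prod_iQ_i(1)^{k_i}$ within a factor $2^d$ on instances with $D(c)\le\delta$. This holds for independent exponential marks, $\alpha_i=\mu_i=1$, and $n$ and $\mathfrak n$ polynomial in $d$.*

Hence, unless NP = RP, Theorem 1 has no counterpart for any $c<1$. In the hard instances the moment is dominated by a few large marks at components with very small base rates. Locating these marks amounts to finding a minimum vertex cover.

## 4. The Likelihood of Discretely Sampled Data

Let $t=T\Delta$, and choose any set of $J$ *cells* $j=(i,l)\in[d]\times[T]$. In particular, some components may be entirely unobserved. We consider two sampling schemes.

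∘ *Snapshots:* $X_j=Q_i(l\Delta)$ for all cells. Put $\mathfrak v_j=\bar\lambda_i/\mu_i$.

∘ *Counts:* $X_j=N_i(l\Delta)-N_i((l-1)\Delta)$ for all cells. Put $\mathfrak v_j=\bar\lambda_i\Delta$.

The *volume* is $\mathfrak v=\min_j\mathfrak v_j$, and the likelihood is $L(\boldsymbol q)=\mathbb P(\boldsymbol X=\boldsymbol q)$. Write $F_j=\sum_iB_{ij}/\alpha_i$.

**Assumption 2.** For a constant $R\ge2$ and all $i,j\in[d]$:

(a) $(I-H)^{-1}\bar{\boldsymbol\lambda}\le R\bar{\boldsymbol\lambda}$ and $\boldsymbol 1^\top(I-H)^{-1}\le R\boldsymbol 1^\top$;

(b) $\mathbb E[B_{ij}e^{F_j/R}]\le R\,\mathbb E[B_{ij}]$;

(c) in the snapshot scheme, $\mu_i\Delta\ge1/R$.

Part (a) says that a fraction at least $1/R$ of the arrivals in each component is exogenous, and that mean cluster sizes are at most $R$. Every stable network with positive base and departure rates, and with marks having an exponential moment, satisfies Assumption 2 for some $R$.

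**Theorem 3.** *For every $R$ there is a constant $K$ such that the following holds under Assumption 2 whenever $\mathfrak v\ge K$. Put $\vartheta=Je^{-\mathfrak v/K}$.*

(i) *There is a function $\tilde L\ge L$ on $\mathbb Z^J$ with $\sum_{\boldsymbol q}\tilde L(\boldsymbol q)\le e^\vartheta$ that can be approximated at every $\boldsymbol q$ in time polynomial in $d,J,\mathfrak n$ and $1/\varepsilon$.*

(ii) *For every $\zeta\in(0,1)$ there is a set $\mathcal G$ with $\mathbb P(\boldsymbol X\in\mathcal G)\ge1-\zeta$ such that, for $\boldsymbol q\in\mathcal G$, one can approximate $L(\boldsymbol q)$ and sample the clusters from their conditional law given $\boldsymbol X=\boldsymbol q$, to within $\varepsilon$ in total variation. The time needed is polynomial in $d,J,\mathfrak n,|\boldsymbol q|,1/\varepsilon,1/\zeta$ and $e^\vartheta$.*

*The degrees of the polynomials are absolute constants. In particular, all running times are polynomial if $\mathfrak v\ge K(1+\log J)$.*

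For inference one must also evaluate models that did not generate the data, and for which the data may be atypical. Part (i) covers this.

**Corollary 2.** *Put a prior on finitely many models that satisfy the hypotheses of Theorem 3, with the same cells, the same $R$, and volumes at least $\mathfrak v$. The expected total variation distance between the posteriors computed from $L$ and from $\tilde L$ is at most $e^\vartheta-1$.*

*Proof.* Let $\ell\le\tilde\ell$ be the prior averages of $L$ and $\tilde L$. Each posterior dominates the prior times $L/\tilde\ell$, so their distance at $\boldsymbol q$ is at most $1-\ell(\boldsymbol q)/\tilde\ell(\boldsymbol q)$. Averaging with weights $\ell(\boldsymbol q)$ gives at most $\sum_{\boldsymbol q}(\tilde\ell-\ell)(\boldsymbol q)\le e^\vartheta-1$. ∎

The exceptional set in part (ii) is unavoidable.

**Theorem 4.** *Fix any $K$. It is NP-hard to approximate $L(\boldsymbol q)$ within a factor $2^d$, even for a single snapshot of a subset of the components, under Assumption 2 with $R=4$, with $\mathfrak v\ge K(1+\log J)$, and with $\mathfrak n$ and $|\boldsymbol q|$ polynomial in $d$.*

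## 5. Birth-and-Death Procedure

We will write both moments and likelihoods as partition functions. Let $\hat\nu$ be a finite measure on a standard Borel space. On finite multisets $\eta$ of points, define the measure $\Pi$ by
$$\int G\,\mathrm d\Pi=\sum_{l\ge0}\frac1{l!}\int G(\{y_1,\dots,y_l\})\,\mathrm d\hat\nu^{\otimes l}.$$
For a weight $w\ge0$ with $w(\emptyset)=1$ and for $z\in[0,1]$, let
$$Z(z)=\int z^{|\eta|}w(\eta)\,\mathrm d\Pi,\qquad \mathrm d\pi_z=Z(z)^{-1}z^{|\eta|}w\,\mathrm d\Pi.$$
When $w(\eta)>0$, define $r_\eta$ and $\Gamma_\eta$ by
$$r_\eta(y)=\frac{w(\eta+y)}{w(\eta)},\qquad \frac{w(\eta+y+y')}{w(\eta)}=r_\eta(y)\,r_\eta(y')\,\big(1-\Gamma_\eta(y,y')\big).$$
We impose two conditions.

**(C1)** There are $\bar r\ge1$, $c>1$ and $M\ge1$ with $w(\eta+y)\le\bar r(y)w(\eta)$ for all $\eta,y$, and $\int\bar r^{\,c}\,\mathrm d\hat\nu\le M$.

**(C2)** For every $\eta$ with $w(\eta)>0$ and every bounded $u$, writing $\mathrm d\nu_\eta=r_\eta\,\mathrm d\hat\nu$,
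$$\iint\Gamma_\eta(y,y')\,u(y)u(y')\,\mathrm d\nu_\eta\,\mathrm d\nu_\eta\ge-\frac12\int u^2\,\mathrm d\nu_\eta.$$

**Algorithm 1.** Fix $z\in(0,1]$ and $\varepsilon\in(0,1)$.

*Step 0:* Set $n_{\max}=\lceil3M/\varepsilon\rceil$, $\tau=M+2\log(3/\varepsilon)$ and $b=(3M\tau/\varepsilon)^{1/(c-1)}$. Start from $\eta=\emptyset$.

*Step 1:* Let each point of $\eta$ die at rate one. Propose new points $y$ at rate $b\,\hat\nu(\mathrm dy)$. If $|\eta|<n_{\max}$, accept $y$ with probability $\min\{1,z\,r_\eta(y)/b\}$.

*Step 2:* Return the state at time $\tau$.

**Proposition 1.** *Under (C1) and (C2), the output of Algorithm 1 is within $\varepsilon$ of $\pi_z$ in total variation. Moreover, $Z(1)$ can be approximated using a number of runs, and inverse accuracies, polynomial in $M$ and $1/\varepsilon$.*

In both applications, a proposal is generated by simulating one ordinary cluster. A run therefore simulates $b\tau\mathfrak n$ individuals on average. Expected running times become worst-case ones by aborting unusually long runs.

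## 6. Concluding Remarks

For joint moments, we have located the boundary of efficient evaluation in terms of the joint transform. For discretely sampled networks of logarithmic volume, the exact likelihood is computable for typical data, although not for all data.

Several questions remain. We do not settle the case $c=1$. We do not know whether the volume in Theorem 3 can be constant without paying the factor $e^\vartheta$. We have made no attempt to optimize the polynomials or the constant $K$, and we report no numerical experiments. Finally, the proofs rest on the cluster representation and do not apply to nonlinear Hawkes processes.

## Appendix A. Proof of Proposition 1

The spectral gap argument is that of [1, 14]. We include it for completeness, in a truncated form that avoids questions of operator domains.

*Truncation.* The definition of $\Pi$ gives the Mecke identity
$$\int\sum_{y\in\eta}G(\eta-y,y)\,\mathrm d\Pi=\iint G(\eta,y)\,\mathrm d\hat\nu\,\mathrm d\Pi.$$
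With (C1) it yields $\mathbb E_{\pi_z}|\eta|\le zM$. Also $Z(z)\le e^M$. Let $\pi$ be $\pi_z$ conditioned on $|\eta|\le n_{\max}$. By Markov's inequality, $\pi$ is within $\varepsilon/3$ of $\pi_z$.

Put $r(\eta,y)=z\,r_\eta(y)\mathbf 1\{|\eta|<n_{\max}\}$. With $\mathbb E$ denoting expectation under $\pi$,
$$\mathbb E\sum_{y\in\eta}G(\eta-y,y)=\mathbb E\int G(\eta,y)\,r(\eta,y)\,\hat\nu(\mathrm dy).\tag{3}$$
Consider the chain with birth rates $r(\eta,y)\hat\nu(\mathrm dy)$ and unit death rates. Its total jump rate is at most $n_{\max}+M$. By (3), its generator $\mathcal L$ is bounded and self-adjoint on $L^2(\pi)$.

*Spectral gap.* For bounded $\varphi$, let $u(\eta,y)=\varphi(\eta+y)-\varphi(\eta)$. Then $-\mathcal L\varphi=S_1-S_2$, where
$$S_1=\sum_{y\in\eta}u(\eta-y,y),\qquad S_2=\int u\,r\,\mathrm d\hat\nu.$$
By (3), $\mathcal E(\varphi):=\langle\varphi,-\mathcal L\varphi\rangle=\mathbb E\int u^2r\,\mathrm d\hat\nu$. The function $r_2(\eta,y,y')=r(\eta,y)\,r(\eta+y,y')$ is symmetric in $y,y'$. Further applications of (3) give, with double integrals taken against $\hat\nu\otimes\hat\nu$,
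$$\mathbb ES_1^2=\mathcal E(\varphi)+\mathbb E\iint u(\eta+y',y)\,u(\eta+y,y')\,r_2,\qquad \mathbb ES_1S_2=\mathbb E\iint u(\eta,y)\,u(\eta+y,y')\,r_2.$$
Both $u(\eta+y',y)-u(\eta,y)$ and $u(\eta+y,y')-u(\eta,y')$ equal the second difference $\nabla^2\varphi=\varphi(\eta+y+y')-\varphi(\eta+y)-\varphi(\eta+y')+\varphi(\eta)$. Hence
$$\|\mathcal L\varphi\|^2=\mathcal E(\varphi)+\mathbb E\iint(\nabla^2\varphi)^2r_2+\mathbb E\iint u(\eta,y)u(\eta,y')\big(r(\eta,y)r(\eta,y')-r_2\big).$$

Consider the last double integral. If $|\eta|\ge n_{\max}-1$, then $r_2=0$ and the integral is a square. Otherwise (C2) and $z\le1$ bound it below by $-\frac12\int u^2r\,\mathrm d\hat\nu$. Thus $\mathcal L^2\ge-\mathcal L/2$, and the spectrum of $-\mathcal L$ lies in $\{0\}\cup[1/2,\infty)$. If $\mathcal E(\varphi)=0$, induction on $|\eta|$ shows that $\varphi=\varphi(\emptyset)$ almost surely. The spectral gap is therefore at least $1/2$.

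*Sampling.* Since $\pi(\{\emptyset\})\ge e^{-M}$, the chain started at $\emptyset$ is within $e^{(M-\tau)/2}=\varepsilon/3$ of $\pi$ at time $\tau$. Algorithm 1 differs from this chain only by omitting births, at total rate at most $\int\bar r\,\mathbf 1\{\bar r>b\}\,\mathrm d\hat\nu\le Mb^{1-c}$. The two can be coupled to agree up to time $\tau$ with probability at least $1-\varepsilon/3$.

*The partition function.* We use the standard product of ratios [10]. Let $i_*=\lceil2M\rceil$ and $z_i=i/i_*$. For $1\le i\le i_*$,
$$\frac{Z(z_{i-1})}{Z(z_i)}=\mathbb E_{\pi_{z_i}}(1-1/i)^{|\eta|}\ge1-\frac{z_iM}{i}\ge\frac12,$$
with $0^0=1$. Each ratio is the mean of a $[0,1]$-valued variable. By Hoeffding's inequality, polynomially many runs estimate all ratios to within $\varepsilon/(8i_*)$, with probability at least $3/4$. Their product is $1/Z(1)$. ∎

## Appendix B. Cluster Computations

Give each individual of type $i$ a weight $V_i\ge0$ that depends only on its lifetime $E$. Let $S$ be the total weight of a cluster. For $\theta>0$, let $G_j=\mathbb E e^{\theta S}$ for an immigrant of type $j$, and suppose these numbers are finite. Define
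$$\Phi_j=\exp\Big(\sum_i(G_i-1)B_{ij}/\alpha_i\Big),\qquad \tilde h_{ij}=\mathbb E[e^{\theta V_j}]\,\mathbb E[\Phi_jB_{ij}]/\alpha_i.$$
The branching property gives $G_j=\mathbb E[e^{\theta V_j}]\,\mathbb E[\Phi_j]$. Iterating this recursion from the value $1$ adds one generation at a time, so the iterates increase to $G_j$.

**Lemma 1.** *Let $x(C)$ count the individuals of type $i$ whose birth time lies in a set $\mathcal I(E)\subset[0,t]$, which may depend on their own lifetime. Then*
$$\int x\,e^{\theta S}\,\mathrm d\nu\le\Big(\sum_{l\ge0}\tilde H^l\bar{\boldsymbol\lambda}\Big)_i\,\mathbb E[\Phi_i]\;\mathbb E\big[e^{\theta V_i}\,\mathrm{Leb}\,\mathcal I(E)\big].$$

*Proof.* Sum over the generation $l$ of the counted individual and over the types $i_0,\dots,i_l=i$ on its ancestral line. At each ancestor, apply the Mecke formula [17, Theorem 4.1] to the Poisson process of its children, conditionally on its marks.

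The children off the line then retain their original law and contribute the factor $\Phi_{i_k}$. So the step from $i_k$ to $i_{k+1}$ contributes $\tilde h_{i_{k+1}i_k}$ and an independent exponential delay. The descendants of the counted individual contribute $\mathbb E\Phi_i$. For any total delay, integration over the arrival time of the immigrant gives at most $\bar\lambda_{i_0}\mathrm{Leb}\,\mathcal I(E)$. ∎

In the setting of Section 4, a *singleton* of the cell $j=(i,l)$ is a childless immigrant of type $i$ born in $((l-1)\Delta,l\Delta]$. In the snapshot scheme we also require it to die in $(l\Delta,(l+1)\Delta]$. A singleton contributes one to $X_j$ and nothing to any other cell. The $\nu$-measure of the singletons of cell $j$ is
$$a_j=\mathfrak v_j\,\mathbb E[e^{-F_i}]\,(1-e^{-\mu_i\Delta})^2\quad\text{(snapshots)},\qquad a_j=\mathfrak v_j\,\mathbb E[e^{-F_i}]\quad\text{(counts)}.$$

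**Lemma 2.** *Under Assumption 2 there are $\theta\in(0,1]$ and $A$, depending only on $R$, such that for every cell*
$$a_j\ge\mathfrak v_j/A,\qquad\int x_j\,e^{\theta|\boldsymbol x|}\,\mathrm d\nu\le A\,a_j.$$

*Proof.* The mean cluster sizes satisfy $\mathfrak s_j=1+\sum_i\mathfrak s_ih_{ij}\le R$, so $\mathbb EF_j\le R$. Jensen's inequality and part (c) of the assumption give $a_j\ge e^{-R}(1-e^{-1/R})^2\mathfrak v_j$.

Take $V=1+E/\Delta$ for snapshots and $V=1$ for counts, so that $|\boldsymbol x|\le S$. We have $\mathbb EV\le1+R$ and $\mathbb Ee^{V/(2R)}\le2\sqrt e$. By (b) and the inequality $e^y\le1+ye^y$, also $\mathbb Ee^{F_j/R}\le1+R$.

Put $R'=R+2$ and $U_j=V_j+R'\sum_i\mathfrak s_iB_{ij}/\alpha_i$. Then $\mathbb EU_j\le R'\mathfrak s_j-1$. Since $U_j\le V_j+R'RF_j$, it has an exponential moment bounded in terms of $R$. For $\theta$ small in terms of $R$, Taylor's formula therefore gives
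$$\mathbb Ee^{\theta U_j}\le1+\theta(R'\mathfrak s_j-1)+O_R(\theta^2)\le1+\theta R'\mathfrak s_j.$$
Induction over generations yields $G_j\le1+\theta R'\mathfrak s_j$, and hence $\Phi_j\le e^{\theta R'RF_j}$.

Suppose $\theta R'R^2\le1$. Jensen's inequality, under the law biased by $B_{ij}$, and (b) give $\mathbb E[\Phi_jB_{ij}]\le R^{\theta R'R^2}\mathbb E[B_{ij}]$. After decreasing $\theta$ we thus have $\tilde H\le(1+1/R)H$.

Let $\boldsymbol y=(I-H)^{-1}\bar{\boldsymbol\lambda}$. By (a), $H\boldsymbol y=\boldsymbol y-\bar{\boldsymbol\lambda}\le(1-1/R)\boldsymbol y$. So $\tilde H\boldsymbol y\le(1-R^{-2})\boldsymbol y$, and
$$\sum_l\tilde H^l\bar{\boldsymbol\lambda}\le R^2\boldsymbol y\le R^3\bar{\boldsymbol\lambda}.$$
Now apply Lemma 1. We have $\mathbb E\Phi_i\le1+R$. The last factor in that lemma is at most $\mathbb E[Ee^{\theta V}]\le4e/\mu_i$ for snapshots, and at most $e\Delta$ for counts. The integral is therefore $O_R(\mathfrak v_j)=O_R(a_j)$. ∎

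## Appendix C. Joint Moments: Proofs

*Proof of Theorem 1.* Label the $n$ factors of the moment by $\ell\in[n]$, and let factor $\ell$ belong to coordinate $j(\ell)$. Put $p_\ell(C)=x_{j(\ell)}(C)/m_{j(\ell)}$ and $p^U=\prod_{\ell\in U}p_\ell$. Then $\sum_\ell p_\ell=W$.

By (1), a joint cumulant of order at least two is the $\nu$-integral of the corresponding product of coordinates of $\boldsymbol x$. The moment–cumulant formula gives
$$\frac{\mathbb E\prod_jX_j^{k_j}}{\prod_jm_j^{k_j}}=\sum_{\mathcal U}\prod_{U\in\mathcal U}\int p^U\,\mathrm d\nu,\tag{4}$$
where $\mathcal U$ runs over families of disjoint subsets of $[n]$, each of size at least two.

*The partition function.* Take as points the pairs $y=(C,U)$ with $U\subset[n]$, and set
$$\bar r(C)=\prod_{\ell}(1+p_\ell)\le e^W,\qquad\hat\nu(\mathrm dC,U)=\frac{p^U}{\bar r(C)}\,\nu(\mathrm dC).$$
To draw from $\hat\nu$, simulate a cluster and include each label independently with probability $p_\ell/(1+p_\ell)$. Let $w(\eta)=\prod_{(C,U)\in\eta}\bar r(C)$ if the sets $U$ are disjoint and have size at least two. Let $w(\eta)=0$ otherwise. Then $Z(1)$ equals (4).

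*Condition (C1).* We have $\int W\,\mathrm d\nu\le n$. By convexity, $\int W^2e^{cW}\mathrm d\nu\le n^2D(c)$. Therefore
$$\int\bar r^{\,c}\,\mathrm d\hat\nu\le|\nu|+cn+\tfrac12c^2n^2D(c)\le|\nu|+2n+n^2=:M.$$

*Condition (C2).* Wherever $r_\eta(y)r_\eta(y')>0$,
$$\Gamma_\eta=\mathbf 1\{U\cap U'\ne\emptyset\}=|U\cap U'|-(|U\cap U'|-1)_+.$$
The kernel $|U\cap U'|$ is positive semidefinite. The subtracted term lies between $0$ and the number of pairs contained in $U\cap U'$. Hence the left side of (C2) is at least $-\Sigma$, where
$$\Sigma=\sum_{\{\ell,\ell'\}}\Big(\int_{U\supset\{\ell,\ell'\}}|u|\,\mathrm d\nu_\eta\Big)^2\le\sum_{\{\ell,\ell'\}}\int_{U\supset\{\ell,\ell'\}}\binom{|U|}2\mathrm d\nu_\eta\;\int_{U\supset\{\ell,\ell'\}}\binom{|U|}2^{-1}u^2\,\mathrm d\nu_\eta.$$
The second factors sum to $\int u^2\,\mathrm d\nu_\eta$.

To bound the first factors, use $\nu_\eta(\mathrm dC,U)\le p^U\nu(\mathrm dC)$ and $\sum_{|U|=l}p^U\le W^l/l!$. Each first factor is at most
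$$\int p_\ell p_{\ell'}\sum_{l\ge0}\binom{l+2}2\frac{W^l}{l!}\,\mathrm d\nu=\int p_\ell p_{\ell'}\Big(1+2W+\frac{W^2}2\Big)e^W\mathrm d\nu\le\frac{2D(c)}{(c-1)^2}\le\frac12.$$
Here we used $1+2W+W^2/2\le2(c-1)^{-2}e^{(c-1)W}$ and $2p_\ell p_{\ell'}\le p_\ell^2+p_{\ell'}^2$. This proves (C2), and Proposition 1 applies.

For falling factorials, (4) holds with factorial cumulants. These replace powers of $x_j$ by falling factorials of $x_j$ in the integrands. The weight of each point is multiplied by a factor in $[0,1]$, so $\Gamma_\eta$ is unchanged and all bounds persist. ∎

*Proof of Remark 1.* Formula (4) also holds for the stationary cluster measure. Call its value $Z$, and let $Z'$ be the value after discarding the clusters whose immigrant arrived before time $0$. The proof above applies to $Z'$, with the stationary means as normalization.

Every discarded term contains a pair $(C,U)$ with $C$ old. Removing that pair and applying Hölder's inequality,
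$$1-\frac{Z'}Z\le\int_{\rm old}We^W\mathrm d\nu\le\Big(\int_{\rm old}W\,\mathrm d\nu\Big)^{1-1/c}\Big(\int We^{cW}\mathrm d\nu\Big)^{1/c}.$$
The last integral is at most $n+cn^2D(c)\le2n^2$. The preceding one is at most $n$ times the largest relative error of the means. With the stated horizon, $1-Z'/Z\le\varepsilon/2$. ∎

*Proof of Corollary 1.* Choose $c\in(1,2]$ and $\theta$ with $c\kappa<\theta<\rho-1-\log\rho$. The equation $G=e^{\theta+\rho(G-1)}$ has a root $G\in(1,1/\rho)$.

Use Appendix B with $V\equiv1$. Induction over generations gives $G_j\le G$. Since the marks are constant, $\tilde h_{ij}=G_jh_{ij}$, and so $\tilde H\bar{\boldsymbol\lambda}\le\rho G\bar{\boldsymbol\lambda}$. The immigrants alone give $m_i\ge\bar\lambda_i\mathbb E\min(E,t)$. Lemma 1 therefore yields
$$\int x_ie^{\theta S}\,\mathrm d\nu\le\frac{G\,m_i}{1-\rho G}.$$
Finally, $x_ie^{cW}\le Se^{c\kappa S}\le e^{\theta S}/(\theta-c\kappa)$. Thus $D(c)\le G/[(1-\rho G)(\theta-c\kappa)m_*]$, and Theorem 1 applies for large $m_*$. ∎

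## Appendix D. Proof of Theorem 3

The singletons act as independent Poisson noise on the cells. We replace their distribution by a majorant whose logarithm has small slope and slowly varying curvature. Write $\mathrm{Poi}(a;s)$ for the Poisson probabilities, extended by zero to $s<0$.

**Lemma 3.** *Fix $\sigma\in(0,1/4]$. For all sufficiently large $a$ there is $f:\mathbb Z\to\mathbb R$ such that, with $g(s)=2f(s)-f(s+1)-f(s-1)$:*

(i) *$e^{f}\ge\mathrm{Poi}(a;\cdot)$ and $\sum_se^{f(s)}\le1+e^{-\sigma^2a/13}$;*

(ii) *$|f(s+1)-f(s)|\le5\sigma$;*

(iii) *$0\le g\le2/a$ and $|g(s)-g(s')|\le3|s-s'|/(\sigma a^2)$.*

*Proof.* The function $f_0=\log\mathrm{Poi}(a;\cdot)$ has second difference $-\log(1+1/s)$ at $s\ge1$. Set
$$\chi(s)=\min\Big\{1,\Big(2-\frac{|s-a|}{\sigma a}\Big)_+\Big\},\qquad g(s)=\chi(s)\log(1+1/s),$$
with $g=0$ where $\chi=0$. Determine $f$ from $g$ by requiring $f=f_0$ at $\lfloor a\rfloor$ and $\lfloor a\rfloor+1$.

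The support of $\chi$ lies in $[a/2,3a/2]$, which gives (iii). The increment of $f$ at $\lfloor a\rfloor$ has modulus at most $1/a$. In either direction it changes by at most $(2\sigma a+1)2/a$. This gives (ii) for $a\ge3/\sigma$.

The function $f-f_0$ is convex on the nonnegative integers and vanishes at two consecutive points, so $f\ge f_0$. Moreover $f=f_0$ on $[s_--1,s_++1]$, where $s_-=\lceil a-\sigma a\rceil$ and $s_+=\lfloor a+\sigma a\rfloor$. By concavity, $e^f$ decreases by a factor at least $1+\sigma/2$ at each step outward from $[s_-,s_+]$. Its mass outside this interval is at most
$$\frac2\sigma\big(\mathrm{Poi}(a;s_-)+\mathrm{Poi}(a;s_+)\big)\le\frac4\sigma e^{-\sigma^2a/12},$$
by the Chernoff bound for a deviation $\sigma a/2$. This proves (i) for large $a$. ∎

*The majorant.* Take $\theta$ and $A$ from Lemma 2, and put $\sigma=\theta/10$. Let $f_j$ and $g_j$ be given by Lemma 3 for $a=a_j$. This is possible for large $K$, because $a_{\min}:=\min_ja_j\ge K/A$.

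Let $\eta$ be the Poisson process of all clusters that are not singletons. Put $s_j(\eta)=q_j-\sum_{C\in\eta}x_j(C)$. The numbers of singletons are independent Poisson variables, independent of $\eta$. Hence
$$L(\boldsymbol q)=\mathbb E\prod_j\mathrm{Poi}(a_j;s_j(\eta))\le\mathbb E\prod_je^{f_j(s_j(\eta))}=:\tilde L(\boldsymbol q).$$
Summing over $\boldsymbol q$ inside the expectation gives
$$\sum_{\boldsymbol q}\tilde L(\boldsymbol q)\le\prod_j\big(1+e^{-\sigma^2a_j/13}\big)\le e^\vartheta,$$
provided $K\ge13A/\sigma^2$.

Take $\hat\nu=\nu$. Let $w(\eta)=\exp\sum_j[f_j(s_j(\eta))-f_j(q_j)]$ if $\eta$ contains no singleton, and $w(\eta)=0$ otherwise. Then
$$\tilde L(\boldsymbol q)=\exp\Big(-|\nu|+\sum_ja_j+\sum_jf_j(q_j)\Big)Z(1).$$

*Condition (C1).* By Lemma 3(ii) we may take $\bar r=e^{\theta|\boldsymbol x|/2}$. By Lemma 2, $\int\bar r^{\,2}\,\mathrm d\nu\le|\nu|+A\sum_ja_j\le(1+A)|\nu|$. So (C1) holds with $c=2$ and $M=1+(1+A)|\nu|$.

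*Condition (C2).* Fix $\eta$ and write $s_j=s_j(\eta)$. For two non-singleton clusters with contributions $\boldsymbol x$ and $\boldsymbol x'$, we have $\Gamma_\eta=1-e^{-\Psi}$, where
$$\Psi=\sum_j\sum_{l=1}^{x_j}\sum_{l'=1}^{x_j'}g_j(s_j-l-l'+1).$$
The kernel $\Psi_0=\sum_jg_j(s_j)\,x_jx_j'$ is positive semidefinite.

Put $\Omega=\sum_jx_jx_j'/a_j$. Since $l+l'-1\le|\boldsymbol x||\boldsymbol x'|$ in every term, Lemma 3(iii) gives
$$0\le\Psi\le2\Omega\le\frac{2|\boldsymbol x||\boldsymbol x'|}{a_{\min}},\qquad|\Psi-\Psi_0|\le\frac{3|\boldsymbol x||\boldsymbol x'|}{\sigma a_{\min}}\,\Omega.$$
Together with $|1-e^{-\Psi}-\Psi|\le\Psi^2/2$, this yields
$$|\Gamma_\eta-\Psi_0|\le\frac{4}{\sigma a_{\min}}\,|\boldsymbol x||\boldsymbol x'|\,\Omega.$$
The left side of (C2) is therefore at least
$$-\frac4{\sigma a_{\min}}\sum_j\frac1{a_j}\Big(\int x_j|\boldsymbol x||u|\,\mathrm d\nu_\eta\Big)^2\ge-\frac4{\sigma a_{\min}}\sum_j\frac1{a_j}\int x_j|\boldsymbol x|^3\,\mathrm d\nu_\eta\int_{\boldsymbol x\ne0}\frac{x_j}{|\boldsymbol x|}u^2\,\mathrm d\nu_\eta.$$
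Now $|\boldsymbol x|^3\bar r\le48\theta^{-3}e^{\theta|\boldsymbol x|}$, so Lemma 2 gives $\int x_j|\boldsymbol x|^3\,\mathrm d\nu_\eta\le48\theta^{-3}Aa_j$. Since $\sum_jx_j/|\boldsymbol x|=1$, the lower bound is at least
$$-\frac{192A}{\sigma\theta^3a_{\min}}\int u^2\,\mathrm d\nu_\eta.$$
For $K$ large in terms of $R$, (C2) follows, uniformly in $\boldsymbol q$ and $\eta$. Proposition 1 now proves part (i).

*Removing the majorant.* Define
$$\omega(\eta)=\prod_j\mathrm{Poi}(a_j;s_j(\eta))\,e^{-f_j(s_j(\eta))}\in[0,1].$$
Then $\mathbb E_{\pi_1}\omega=L(\boldsymbol q)/\tilde L(\boldsymbol q)$. Let $\mathcal G=\{\boldsymbol q:L(\boldsymbol q)\ge\zeta e^{-\vartheta}\tilde L(\boldsymbol q)\}$. We have
$$\mathbb P(\boldsymbol X\notin\mathcal G)\le\zeta e^{-\vartheta}\sum_{\boldsymbol q}\tilde L(\boldsymbol q)\le\zeta.$$

For $\boldsymbol q\in\mathcal G$ we have $\mathbb E_{\pi_1}\omega\ge\zeta e^{-\vartheta}$. Run Algorithm 1 with accuracy $\varepsilon\zeta e^{-\vartheta}/8$. Polynomially many runs then approximate this mean, and with part (i) they approximate $L(\boldsymbol q)$.

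Finally, accept a sample $\eta$ with probability $\omega(\eta)$. For exact samples from $\pi_1$, the accepted configuration has density proportional to $\prod_j\mathrm{Poi}(a_j;s_j(\eta))$ with respect to its Poisson law. This is its conditional law given $\boldsymbol X=\boldsymbol q$. With the stated accuracy, the error after conditioning on acceptance is less than $\varepsilon$. Complete the history by adding $s_j(\eta)\le q_j$ independent singletons in each cell $j$. Each is obtained from $\nu$ by rejection, in $|\nu|/a_j$ trials on average. ∎

## Appendix E. Proofs of Theorems 2 and 4

Finding the size $v_*$ of a minimum vertex cover is NP-hard for graphs $(\mathcal V,\mathcal A)$ of maximum degree three [7]. One reduction from this problem serves for both theorems.

*The network.* There is one component for each vertex and one for each edge, so $d=|\mathcal V|+|\mathcal A|$. We may assume that $d$ is large. Set
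$$\alpha_i=\mu_i=t=\Delta=1,\qquad k=d^4,\qquad p=2^{-d^2}.$$
Vertices have base rate $p$, and edges have base rate $\varpi k$. An arrival at a vertex excites each incident edge by an independent exponential mark with mean $b_0$. All other marks vanish. The rational constants $\varpi$ and $b_0$ are chosen below. The matrix $H$ is nilpotent, and $\mathfrak n$ is polynomial in $d$.

Put $a=\varpi k(1-e^{-1})$ and $b=b_0/e$. Condition on the arrival times at the vertices. The edge populations at time $1$ are then independent. An edge with $r$ arrivals at its endpoints has a mixed Poisson population with parameter $a+Y$, where
$$Y=\sum_{l=1}^rb_l\xi_l,\qquad b_l=b_0\tau_le^{-\tau_l}\in[\tau_lb,\,b].$$
Here the $\xi_l$ are independent standard exponentials, and $1-\tau_l$ are the arrival times.

The target is $\mathcal Z=\mathbb E\prod_{i\in\mathcal A}\psi(Q_i(1))$. For Theorem 2 we take $\psi(q)=q^k$ and put $s=0$. For Theorem 4 we take $\psi(q)=\mathbf 1\{q=k\}$ and put $s=1$. In both cases the mean of $\psi$ under the Poisson law with parameter $a+y$ has the form
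$$e^{-sy}\sum_{i=0}^kP_iy^i,\qquad P_i\ge0.$$
Put $\tilde b=b/(1+sb)$, and define $\tilde b_l$ likewise. Let
$$z_*=\sum_{i=0}^kP_i\,i!\,\tilde b^{\,i}.$$
This number can be computed within a factor two in polynomial time. We have
$$\mathbb E[e^{-sY}Y^i]=i!\prod_l(1+sb_l)^{-1}\sum_{i_1+\dots+i_r=i}\prod_l\tilde b_l^{\,i_l}.$$
Hence the conditional factor of an edge has the following properties:

∘ it equals $P_0$ if $r=0$;

∘ it is at most $(k+1)^rz_*$ for every $r$;

∘ it is at least $z_*/(2(1+b)^2)$ if $r\in\{1,2\}$ and all $\tau_l\ge1-1/(2k)$.

*Reading off the cover.* Suppose that, for a constant $\gamma>0$ and all large $k$,
$$z_*\ge e^{\gamma k}P_0.\tag{5}$$
For a lower bound, keep only the event that each vertex of a minimum cover has exactly one arrival, during $[0,1/(2k)]$, and that there are no other vertex arrivals. This gives
$$\mathcal Z/z_*^{|\mathcal A|}\ge e^{-pd}\,(p/2k)^{v_*}\big(2(1+b)^2\big)^{-d}.$$

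For an upper bound, let $n_{\mathcal V}$ be the total number of vertex arrivals, which is Poisson with mean $p|\mathcal V|$. If $n_{\mathcal V}<v_*$, some edge has $r=0$. Since $p(k+1)^3\le1$,
$$\mathcal Z/z_*^{|\mathcal A|}\le\mathbb E\Big[(k+1)^{3n_{\mathcal V}}\big(\mathbf 1\{n_{\mathcal V}\ge v_*\}+e^{-\gamma k}\big)\Big]\le e^d\Big(\big(p(k+1)^3\big)^{v_*}+e^{-\gamma k}\Big).$$
For large $d$ we have $e^{-\gamma k}\le p^d$. The two bounds then give
$$\log_2\big(\mathcal Z/z_*^{|\mathcal A|}\big)=-d^2v_*+O(d\log d).$$
An approximation of $\mathcal Z$ within a factor $2^d$ therefore determines $v_*$. It remains to verify (5) and the hypotheses of each theorem.

*Proof of Theorem 2.* Since $c<1$, we can choose $\theta_0>0$ and $b$ with
$$e^{c\theta_0}-1<\frac1b<\frac{\theta_0}{1+\theta_0}.$$
The inequalities are strict, so we may arrange that $b_0=eb$ and $\varpi=1/(\theta_0(1-e^{-1}))$ are rational. Then $a=k/\theta_0$.

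Let $Y_0$ be Poisson with mean $a$, and let $Y_1$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $b$. Then $P_0=\mathbb EY_0^k$ and $z_*=\mathbb E(Y_0+Y_1)^k$.

The moment $T_k(a)=\mathbb EY_0^k$ is a polynomial of degree $k$ with nonnegative coefficients, and $T_{k+1}=a(T_k+T_k')$. So $T_{k+1}\le(a+k)T_k$. Apply Jensen's inequality under the law of $Y_0$ biased by $Y_0^k$, and use $\mathbb P(Y_1\ge l)\ge e^{-l/b}$. For every integer $l\ge0$ this gives
$$z_*/P_0\ge e^{-l/b}\Big(1+\frac l{a+k}\Big)^k.$$
Since $k/(a+k)=\theta_0/(1+\theta_0)>1/b$, taking $l$ to be a small fixed fraction of $k$ proves (5).

Each edge has mean population at least $a$, so its ratio of order to mean is at most $\theta_0$. Edge immigrants contribute at most $ae^{c\theta_0}$ to the integral in (2). Given its arrival time, a vertex cluster contributes at most three independent geometric variables with means at most $b$. As $b(e^{c\theta_0}-1)<1$, vertex clusters add only $O(p)$. Hence $D(c)=O(1/k)\le\delta$ for large $d$. ∎

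*Proof of Theorem 4.* Take $b_0=1$ and $\varpi=1/8$, and observe the edges at time $1$. Then $\tilde b/a\ge3/k$, and
$$\frac{z_*}{P_0}=\sum_{i=0}^k\frac{k!}{(k-i)!}\Big(\frac{\tilde b}a\Big)^i\ge(3/2)^{\lfloor k/2\rfloor}.$$
This proves (5).

Mean cluster sizes are at most $4$. The stationary arrival rate of an edge is $k/8+2p$, and that of a vertex is $p$. For each nonzero mark, $\mathbb E[B_{ij}e^{F_j/4}]\le(4/3)^4\le4\,\mathbb E[B_{ij}]$. So Assumption 2 holds with $R=4$. Finally, $\mathfrak v=d^4/8\ge K(1+\log J)$ for large $d$. ∎
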